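# Probabilistic Reachability without Lipschitz Bounds: Disturbance Energy and Phase-Volume Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a reachable set of a deterministic system is itself a probabilistic reachable set of its stochastic counterpart. The systems are nonlinear and discrete-time, with open-loop inputs and additive noise generated by independent sub-Gaussian variables with bounded densities. Over $T$ steps in dimension $n$, such noise has energy of order $nT$. We show that, for nondegenerate noise, deterministic disturbances of energy $\mathcal O(n+\Sigma+\log(T/\delta))$ already enclose the trajectory with probability $1-\delta$. Here $\Sigma$ is the accumulated logarithmic contraction of phase volume plus the logarithm of the normalized volume of the enclosure. No Lipschitz condition is needed. For volume-preserving systems whose reachable sets grow polynomially, the energy budget is therefore logarithmic in $T$. For Gaussian noise, its leading constants are asymptotically optimal in the worst case. We also determine, up to constants, the worst-case distance between noisy and noiseless trajectories of incrementally stable systems with a fixed overshoot $K\ge\sqrt2$, for isotropic Gaussian noise and $n\ge2$. It contains a volume-contraction term that is absent for linear systems. A counterexample shows that the density assumption cannot be dropped.

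## 1 Introduction

Reachability analysis encloses the states that a system can attain under uncertainty. For deterministic disturbances, a large collection of methods is available [1]. Under stochastic noise, the goal is a *probabilistic reachable set* (PRS), which contains the state with probability at least $1-\delta$. Dynamic programming [2] and stochastic barrier functions [3] address this goal directly, at the price of working with expectations over the noise. It is therefore attractive to reduce the stochastic problem to a deterministic one.

Liu, Jafarpour and Chen [4] give such a reduction. They enlarge the noiseless reachable set by a ball whose radius is computed from one-step Lipschitz constants. The radius is of optimal order when only those constants are known. Their approach has been extended to whole trajectories [5], to time-varying contraction metrics in continuous time [6], and to multiplicative noise [7]. However, products of one-step constants can grow exponentially even when trajectories separate slowly. A ball or an ellipsoid also cannot follow the shape that nonlinear dynamics give to the uncertainty.

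Linear Gaussian systems admit a better reduction. Their confidence ellipsoids are exactly the sets reachable by disturbances of bounded energy, and the required energy is of order $n+\log(1/\delta)$ for every horizon. For nonlinear systems, Freidlin–Wentzell theory [8] relates probability to energy in the limit of vanishing noise, but does not supply a budget for a given noise level and horizon.

In this paper we find such a budget. It is governed by the contraction of phase volume, which we call *dissipation*. For additive noise with independent sub-Gaussian entries of bounded density, we prove three results.

- For an initial state with bounded density, the probability of reaching a set is bounded in terms of its volume, the energy needed to reach it, and the dissipation (Theorem 1). For Gaussian noise, the exponent is asymptotically optimal (Proposition 3).
- For incrementally stable systems with isotropic noise, we bound the distance to the noiseless trajectory (Theorem 2). For Gaussian noise, $n\ge2$ and any fixed overshoot $K\ge\sqrt2$, the bound has the optimal order (Proposition 1).
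- For nondegenerate noise, any over-approximation of an energy-bounded reachable tube is a probabilistic reachable tube once a single scalar inequality holds (Theorem 3). The dynamics need only be measurable.

The second result bears on the question in [4] of whether there is a fundamental gap between linear and nonlinear systems. That paper shows that there is none under one-step Lipschitz bounds. Under incremental stability there is one, and dissipation determines its worst-case size.

Our method has several antecedents. Bounds that trade distance against volume go back to Carne, Varopoulos and Davies [9–11]. Norris and Stroock [12] estimate heat kernels with drift through an energy functional, and [13] gives recent bounds for degenerate parabolic equations with bounded drift. Averaging the forward and backward descriptions of a process is the idea behind the Lyons–Zheng decomposition [14]. The Gaussian case of our transport inequality follows from Föllmer's entropy formula [15,16]. It is closely related to the time-symmetric form of the Schrödinger bridge problem [17] and to Wasserstein bounds on entropy production [18]. The last step of Theorem 2 follows Nash's moment argument [19]. To our knowledge, the reduction to deterministic reachability, its extension to non-Gaussian noise with dimension-free constants, and the worst-case deviation formula are new.

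Section 2 formulates the problems, and Section 3 identifies two obstructions. Section 4 develops the main estimates and proves their tightness. Section 5 constructs the PRS, Section 6 gives examples, and Section 7 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for Lebesgue measure, and $\log_+=\max\{\log,0\}$. Relative entropy is $\mathrm{KL}$, and differential entropy is $h$. For a random vector, $\|v\|_{L^2}=(\mathbb E\|v\|^2)^{1/2}$. The letters $c,C$ denote positive universal constants that may change between occurrences. We set $1/0=\infty$.

## 2 Problem Statement and Preliminaries

We study the system
$$X_{t+1}=f(X_t,u_t,t)+G_t\xi_t,\tag{1}$$
where $X_t,\xi_t\in\mathbb R^n$, $G_t\in\mathbb R^{n\times n}$, and $f$ is Borel in the state. The inputs $u_t\in\mathcal U$ are chosen before the noise is drawn, so any feedback is part of $f$. For a fixed input sequence we write $f_t=f(\cdot,u_t,t)$.

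**Assumption 1.** The entries of $\xi_0,\xi_1,\dots$ are mutually independent and independent of $X_0$. Each entry $w$ has a density bounded by $M$ and satisfies $\mathbb Ee^{\alpha w}\le e^{\alpha^2/2}$ for all $\alpha\in\mathbb R$.

After scaling, this covers Gaussian, centered uniform and symmetrically truncated Gaussian entries. In the *Gaussian case*, all entries are standard normal, and we set $M=(2\pi)^{-1/2}$ and $\kappa=1$. Otherwise we set $\kappa=C_0M$, where $C_0\ge16$ is a universal constant fixed in Appendix A.2. Chebyshev's inequality gives $M\ge1/8$, so then $\kappa\ge2$.

### 2.1 Deterministic Reachable Set

Replacing the noise by a deterministic disturbance gives
$$z_{t+1}=f(z_t,u_t,t)+G_tv_t.\tag{2}$$
The trajectory from $x_0$ with $v\equiv0$ is denoted by $x_t$.

**Definition 2.1 (Energy-bounded reachable set).** Given an initial set $\mathcal X_0$, a number $\rho>0$ and a forgetting factor $\omega\in(0,1]$, let $\mathcal R_t^\omega(\rho)$ be the set of states $z_t$ of (2) with $z_0\in\mathcal X_0$, inputs in $\mathcal U$, and
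$$\sum_{s<t}\omega^{t-1-s}\|v_s\|^2\le\rho^2.$$
We write $\mathcal R_t(\rho)$ when $\omega=1$.

### 2.2 Probabilistic Reachable Set

**Definition 2.2 ($\delta$-PRS [4]).** A Borel set is a $\delta$-PRS at time $t$ if it contains $X_t$ with probability at least $1-\delta$ for every $X_0=x_0\in\mathcal X_0$ and every input sequence in $\mathcal U$.

**Problem 1.** Find a budget $\rho^2$, as small as possible, for which over-approximations of $\mathcal R_t^\omega(\rho)$ are $\delta$-PRS.

### 2.3 Dissipation and Main Challenge

**Definition 2.3 (Dissipation).** A Borel map $F$ has *dissipation at most $d$* on a Borel set $S$ if $|S\cap F^{-1}(A)|\le e^d|A|$ for every Borel set $A$. When $S$ is not mentioned, $S=\mathbb R^n$. The value $d=\infty$ imposes no condition.

For an injective, locally Lipschitz map, it suffices that $|\det DF|\ge e^{-d}$ almost everywhere on $S$. Volume-preserving maps, including sampled Hamiltonian flows, have $d=0$.

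Our second problem concerns the *stochastic deviation* $\|X_t-x_t\|$ of [4]. The next assumption is used only for this problem.

**Assumption 2.** There are $K\ge1$ and $\lambda\in(0,1]$ such that every transition map $\phi_{t,s}=f_{t-1}\circ\cdots\circ f_s$ is $K\lambda^{t-s}$-Lipschitz.

We call $K$ the overshoot and $\tau=\min\{t,1/(1-\lambda)\}$ the effective horizon at time $t\ge1$.

**Problem 2.** Determine the worst-case stochastic deviation under Assumption 2 when $G_t=\sigma I$ and the dissipation is at most $d$.

## 3 Lipschitz Bound and Limitations

### 3.1 Lipschitz Bound on Stochastic Deviation

If $f_t$ is $L_t$-Lipschitz and $G_t=\sigma I$, then [4, Theorem 1] gives, with probability at least $1-\delta$,
$$\|X_t-x_t\|\le C\sqrt{\Psi_t\,(n+\log(1/\delta))},\qquad \Psi_t=\sigma^2\sum_{s<t}\ \prod_{s<j<t}L_j^2.\tag{3}$$
For linear systems, each product can be replaced by the squared norm of a transition matrix. Under Assumption 2, the deviation of a linear system is therefore at most $CK\sigma\sqrt{\tau(n+\log(1/\delta))}$.

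### 3.2 Two Obstructions

This replacement fails for nonlinear systems, because a dissipative system can rectify centered noise into a drift.

**Proposition 1.** Let $n\ge2$, $t\ge1$, $\lambda\in(0,1]$, $d\ge n\log(1/\lambda)$ and $\delta\in(0,1/6]$. There is a time-invariant map with dissipation at most $d$ that satisfies Assumption 2 with $K=\sqrt2$ and has the following property. In the Gaussian case with $G_s=\sigma I$ and $X_0=0$, with probability at least $\delta$,
$$\|X_t-x_t\|\ge c\,\sigma\sqrt{\tau\big(n+\tau\min\{d,n\}+\log(1/\delta)\big)}.\tag{4}$$

The restriction on $d$ is necessary for such a map to exist. Comparing volumes under $\phi_{k,0}$ gives $e^{-kd}\le(K\lambda^k)^n$ for all $k$.

*Proof.* Since $\lambda\ge1-1/\tau$, we have $\lambda^k\ge1/2$ for integers $0\le k\le\tau/2$. For $f(x)=\lambda x$, the state is thus an isotropic Gaussian with variance at least $c\sigma^2\tau$ per coordinate. This gives (4) without its middle term. Put $m=\min\{d,n\}$. It remains to obtain a deviation of $c\sigma\tau\sqrt m$ when $\tau m\ge8n$.

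Set $\epsilon=m/(2n)\in[4/\tau,1/2]$. On each of $\lfloor n/2\rfloor$ coordinate pairs, use
$$F(p,q)=\lambda\big((1-\epsilon)p,\ q+\epsilon|p|\big),$$
and multiply any remaining coordinate by $\lambda$. The dissipation is at most $2n/\tau+n\epsilon\le d$. With $\theta=(1-\epsilon)^k$,
$$\lambda^{-k}F^k(p,q)=\theta\,(p,q)+(1-\theta)\,(0,q+|p|),$$
which is $\sqrt2$-Lipschitz. The noiseless trajectory is zero.

Under noise, $q_t$ is the sum of $\epsilon\sum_{s<t}\lambda^{t-s}|p_s|$ and an independent centered Gaussian. For $s\ge t-\tau/2$ we have $s\ge2/\epsilon$, so $p_s$ is a centered Gaussian with variance at least $c\sigma^2/\epsilon$.

Sum $q_t$ over the pairs and divide by $\sqrt{\lfloor n/2\rfloor}$. This gives $\|X_t\|\ge S_1+S_2$, where $S_2$ is a centered Gaussian independent of $S_1$, and $S_1$ is a sum of absolute values of centered Gaussians with
$$\mathbb ES_1\ge c\sigma\tau\sqrt{n\epsilon},\qquad \|S_1\|_{L^2}\le\sqrt{\pi/2}\;\mathbb ES_1.$$
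By the Paley–Zygmund inequality and the symmetry of $S_2$,
$$\mathbb P(S_1+S_2\ge\mathbb ES_1/4)\ge\tfrac12\cdot\tfrac9{16}\cdot\tfrac2\pi>\tfrac16.\qquad\blacksquare$$

The second obstruction is that lattice noise can be rectified without any dissipation.

**Remark 3.1.** Let $f_t(p,q)=(p,\ q+(-1)^t\cos\pi p)$, $G_t=I$ and $X_0=0$, and let the noise entries be independent random signs. Each $f_t$ preserves volume, and each transition map is $(1+\pi)$-Lipschitz. The noiseless trajectory is bounded. Under noise, $p_t$ has the parity of $t$, so $q_t$ equals $t$ plus a simple random walk. The deviation is of order $t$, so Theorem 2 below fails for general sub-Gaussian noise.

## 4 Probabilistic Bound on Disturbance Energy

We now show that, under Assumption 1, the rectification in Proposition 1 is the worst possible.

### 4.1 Motivation: Replacing the Noise

Every trajectory of (1) solves (2) with $v=\xi$, at an energy cost of order $nT$. Reachability, however, depends only on the law of the state at each time. We can therefore use any random disturbance that reproduces these laws. We construct one whose energy at each step is controlled by the increase in the entropy of the state. Those increases telescope, except for the entropy that $f_t$ removes by contracting volume.

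### 4.2 A Forward–Backward Transport Inequality

Let $\mu$ be the law of a noise vector in Assumption 1. For a random pair $(Y,\xi)$, in which $\xi$ need not have law $\mu$, define
$$\mathsf D(\xi\mid Y)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\xi\mid Y)\,\|\,\mu\big).$$
By convexity, this quantity cannot increase when $Y$ is replaced by a function of $Y$. In the next two lemmas, $(Y,\xi)$ is a bounded random pair, $G\in\mathbb R^{n\times n}$, and
$$Y'=Y+G\xi,\qquad a=\mathsf D(\xi\mid Y),\qquad b=\mathsf D(\xi\mid Y').$$

**Lemma 4.1 (Entropy relations).**

1. $\|\xi\|_{L^2}\le\sqrt n+\sqrt{2a}$.
2. If $a$ and $h(Y)$ are finite, then so are $b$ and $h(Y')$, and $b-a=h(Y')-h(Y)$.
3. Suppose $X\in S$ almost surely, $h(X)$ is finite, and $X$ and $F(X)$ are bounded. If $F$ has dissipation at most $d<\infty$ on $S$, then $h(F(X))\ge h(X)-d$.

**Lemma 4.2 (Transport inequality).** If $a$ and $h(Y)$ are finite, there is a random pair $(Z,v)$ such that $Z$ has the law of $Y$, $Z+Gv$ has the law of $Y'$, and
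$$\|v\|_{L^2}\le\frac{\kappa}{\sqrt2}\big(\sqrt a+\sqrt b\big).\tag{5}$$

Both lemmas are proved in the Appendix. The essential feature of (5) is that it has no term $\sqrt n$.

### 4.3 Theoretical Analysis

Fix a horizon $T$ and an input sequence. Call an event *bounded* if $X_0,\dots,X_T$ and $\xi_0,\dots,\xi_{T-1}$ are uniformly bounded on it. Every event is an increasing union of bounded events, so it suffices to estimate the probabilities of these.

Let $E$ be bounded with $\mathbb P(E)=e^{-\ell}>0$, and let $\mathbb Q=\mathbb P(\cdot\mid E)$. Under $\mathbb Q$, define
$$a_s=\mathsf D(\xi_s\mid f_s(X_s)),\qquad b_s=\mathsf D(\xi_s\mid X_{s+1}),\qquad h_s=h(X_s).$$
The reference measure in $a_s$ and $b_s$ is the law of $\xi_s$ under $\mathbb P$.

**Proposition 2.** Let Assumption 1 hold, and let $J\subseteq\{0,\dots,T-1\}$ be an interval, possibly empty. If it is nonempty, suppose that $X_{\min J}$ has a bounded density under $\mathbb P$. For $s\in J$, suppose that $f_s$ has dissipation at most $d<\infty$ on a set that contains $X_s$ on $E$. Then the following hold.

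1. We have $\sum_{s<T}a_s\le\ell$. If $X_j$ has a density at most $1/V_j$ under $\mathbb P$, then
$$\sum_{s=j}^{T-1}a_s-h_j\le\ell-\log V_j.\tag{6}$$
2. For $s\in J$, the entropies $h_s,h_{s+1}$ are finite and
$$b_s\le a_s+h_{s+1}-h_s+d.\tag{7}$$
3. There is a random trajectory $(z_s,v_s)$ of (2) such that each $z_s$ has the $\mathbb Q$-law of $X_s$, and $N_s=\|v_s\|_{L^2}$ satisfies
$$N_s\le\tfrac{\kappa}{\sqrt2}\big(\sqrt{a_s}+\sqrt{b_s}\big)\quad(s\in J),\qquad N_s=\|\xi_s\|_{L^2(\mathbb Q)}\le\sqrt n+\sqrt{2a_s}\quad(s\notin J).\tag{8}$$

*Proof.* Let $\ell_j$ be the relative entropy of the $\mathbb Q$-law of $(X_0,\xi_0,\dots,\xi_{j-1})$ with respect to its $\mathbb P$-law. Then $0\le\ell_j\le\mathrm{KL}(\mathbb Q\|\mathbb P)=\ell$. The chain rule gives
$$\ell_{s+1}-\ell_s=\mathsf D(\xi_s\mid X_0,\xi_0,\dots,\xi_{s-1})\ge a_s.$$
Hence $\sum_{s\ge j}a_s\le\ell-\ell_j$. Data processing applied to $X_j$ gives $\ell_j\ge\log V_j-h_j$. This proves part 1.

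All entropies are bounded above because $E$ is bounded, and $h_{\min J}$ is bounded below by (6). Part 2 follows by induction from Lemma 4.1(3) and (2).

For part 3, take the pair $(Z,v)$ of Lemma 4.2 at each step $s\in J$. At the other steps, take $(Z,v)=(f_s(X_s),\xi_s)$ under $\mathbb Q$ and use Lemma 4.1(1). Draw $z_0$ from the $\mathbb Q$-law of $X_0$. Given $z_s$, draw $v_s$ from the conditional law of $v$ given $Z=f_s(z_s)$, and define $z_{s+1}$ by (2). By induction, $(f_s(z_s),v_s)$ has the law of $(Z,v)$, and $z_{s+1}$ has the required law. $\blacksquare$

**Theorem 1.** Let Assumption 1 hold, and let each $f_t$ have dissipation at most $d\in\mathbb R$. Suppose $X_0\in\mathcal X_0$ has a density at most $1/V_0$. Let $B$ be a Borel set disjoint from $\mathcal R_T(\rho)$, with $0<|B|<\infty$, and put
$$\Sigma=dT+\log(|B|/V_0).$$
If $\rho^2\ge\kappa^2|\Sigma|/2$, then
$$\mathbb P(X_T\in B)\le\exp\left[-\frac12\left(\frac\rho\kappa-\frac{\kappa\Sigma}{2\rho}\right)^2\right].\tag{9}$$
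The matrices $G_t$ may be singular.

*Proof.* Apply Proposition 2 to a bounded event $E\subseteq\{X_T\in B\}$ of positive probability, with $J=\{0,\dots,T-1\}$. Since $h_T\le\log|B|$, (6) and (7) give $\sum_sb_s\le\ell+\Sigma$.

Almost surely $z_0\in\mathcal X_0$ and $z_T\in B$, so $\sum_s\|v_s\|^2>\rho^2$. Taking expectations and using (8) with Minkowski's inequality, we obtain
$$\rho\le\frac{\kappa}{\sqrt2}\big(\sqrt\ell+\sqrt{\ell+\Sigma}\big).$$
The right side is strictly increasing in $\ell$. Because $\rho^2\ge\kappa^2|\Sigma|/2$, it equals $\rho$ at $\ell_*=\frac12\big(\rho/\kappa-\kappa\Sigma/(2\rho)\big)^2$. Thus $\ell\ge\ell_*$. $\blacksquare$

The same construction solves Problem 2. To avoid losing a logarithm of the horizon, we use the following estimate, also proved in the Appendix.

**Lemma 4.3 (Density bound).** Let Assumption 1 hold with $G_t=\sigma I$, and let each $f_t$ have dissipation at most $d\in[0,\infty)$. For integers $1\le i\le j$, the density of $X_j$ is at most $e^{id}(M/\sigma)^n(e/i)^{n/2}$.

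**Theorem 2.** Let Assumptions 1 and 2 hold with $G_t=\sigma I$ and $X_0=x_0$. Suppose each $f_t$ has dissipation at most $d\in[0,\infty]$. For every $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\|X_t-x_t\|\le C\kappa K\sigma\sqrt{\tau\big(n\log(e\kappa K)+\tau\min\{d,n\}+\log(1/\delta)\big)}.\tag{10}$$

*Proof.* Take $T=t$. Let $E$ be a bounded event of probability $e^{-\ell}>0$ on which (10) fails, and put $R^2=\mathbb E_{\mathbb Q}\|X_t-x_t\|^2$. It suffices to bound $R$ by the right side of (10) with $\ell$ in place of $\log(1/\delta)$, since this forces $\ell\ge\log(1/\delta)$.

A trajectory of (2) from $x_0$ satisfies
$$z_t-x_t=\sum_{s<t}\big[\phi_{t,s+1}(z_{s+1})-\phi_{t,s+1}(f_s(z_s))\big].$$
Proposition 2 and Assumption 2 therefore give
$$R\le K\sigma\sum_{s<t}\lambda^{t-1-s}N_s.\tag{11}$$
If $d\ge n$, take $J=\emptyset$. Then (8) and Cauchy–Schwarz give $R\le K\sigma(\tau\sqrt n+\sqrt{2\tau\ell})$, as required.

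Now let $d<n$, take $J=\{1,\dots,t-1\}$, and define
$$\Lambda=n+2\ell+2\tau d+\frac n2\log_+\frac{2\pi e^2M^2R^2}{n\sigma^2\tau}.$$
The Gaussian maximum-entropy bound gives $h_t\le\frac n2\log(2\pi eR^2/n)$. For $j\in J$, let $1/V_j$ be the bound of Lemma 4.3 with $i=\min\{j,\lceil\tau\rceil\}$. By (6)–(8),
$$\sum_{s=j}^{t-1}N_s^2\le\kappa^2\big(2\ell+h_t-\log V_j+(t-j)d\big)\le\kappa^2\Lambda\Big(1+\log_+\frac\tau j+\frac{t-j}\tau\Big).\tag{12}$$

Partition $J$ into the blocks, indexed by $k\ge0$,
$$I_k=\{s\in J:2^{-k-1}\tau\le s<2^{-k}\tau\},\qquad I_k'=\{s\in J:s\ge\tau,\ k\tau\le t-1-s<(k+1)\tau\}.$$
They have at most $2^{-k}\tau$ and $2\tau$ elements, respectively. The definition of $\tau$ gives $\lambda^{t-1-s}\le e^{1-(t-1-s)/\tau}$. On each nonempty block, apply Cauchy–Schwarz and then (12) at its first element. This yields
$$\sum_{s\in J}\lambda^{t-1-s}N_s\le\kappa\sqrt{\tau\Lambda}\sum_{k\ge0}\Big(e^{3-t/\tau}2^{-k/2}\sqrt{k+2+t/\tau}+e^{1-k}\sqrt{2(k+3)}\Big)\le C\kappa\sqrt{\tau\Lambda}.$$
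Also $N_0\le2\sqrt\Lambda$. Hence (11) gives $R^2\le C\kappa^2K^2\sigma^2\tau\Lambda$.

Put $y=R^2/(\kappa^2K^2\sigma^2\tau n)$. Since $M\le\kappa$, the last inequality implies
$$y\le C\big(\log(e\kappa K)+(\ell+\tau d)/n+\log_+y\big).$$
The term $C\log_+y$ is at most $y/2$ plus a universal constant. Absorbing it gives the required bound on $R$. $\blacksquare$

### 4.4 Tightness of the Bounds

In the Gaussian case, for fixed $K\ge\sqrt2$ and parameters as in Proposition 1, the bounds (4) and (10) match. The worst-case stochastic deviation is thus of order
$$\sigma\sqrt{\tau\,(n+\log(1/\delta))}\;+\;\sigma\tau\sqrt{\min\{d,n\}}.$$
The first term is the linear rate. The second is the gap between linear and nonlinear systems, and it vanishes for volume-preserving dynamics. We do not claim that the dependence on $K$ is optimal. In particular, (3) shows that the second term is absent at $K=1$.

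Theorem 1 is tight in a stronger sense: its Gaussian exponent has the correct constants.

**Proposition 3.** For every $\gamma\ge1$, there is a sequence of quadratic systems on $\mathbb R^3$ with Gaussian noise, together with $X_0,T,\rho$ and sets $B$ disjoint from $\mathcal R_T(\rho)$, such that the quantities in Theorem 1 satisfy
$$\Sigma\to\infty,\qquad\frac{2\rho^2}{\Sigma}\to\gamma,\qquad\frac1\Sigma\log\frac1{\mathbb P(X_T\in B)}\to\frac{(\gamma-1)^2}{4\gamma}.$$
The last limit is the one given by the exponent in (9). For $\gamma=1$, moreover, $\mathbb P(X_T\in B)\to1$. The sequence can be chosen with $dT/\Sigma\to1$, or with $d=0$.

*Proof.* Fix $\epsilon\in(0,1)$ and $\nu\in\{1,1/(1-\epsilon)\}$. Let $X_0$ be uniform on $[0,1]^3$, and consider
$$p_{t+1}=(1-\epsilon)p_t+\xi_t^1,\qquad q_{t+1}=q_t+p_t^2,\qquad r_{t+1}=\nu r_t.\tag{13}$$
Here $d=-\log((1-\epsilon)\nu)$. For large $T$, take
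$$B=[-T,T]\times[\gamma T/(2\epsilon),T^2]\times[0,\nu^T].$$
For either choice of $\nu$, we have $\Sigma=-T\log(1-\epsilon)+\mathcal O(\log T)$.

For the deterministic system, Young's inequality for sequences gives $(\sum_{t<T}p_t^2)^{1/2}\le(1+\|v\|_{\ell_2})/\epsilon$. Hence $B$ is disjoint from $\mathcal R_T(\rho)$ for $\rho=\sqrt{\gamma\epsilon T/2}-2$.

Let $\mathbb P'$ be the path law obtained by replacing $1-\epsilon$ with $1-\epsilon/\gamma$ in the first equation. Under $\mathbb P'$, in probability and in mean,
$$\frac1T\sum_{t<T}p_t^2\to\frac{\gamma}{\epsilon(2-\epsilon/\gamma)}>\frac\gamma{2\epsilon}.$$
Thus $\mathbb P'(X_T\in B)\to1$, and
$$\mathrm{KL}(\mathbb P'\|\mathbb P)=\frac{\epsilon^2(1-1/\gamma)^2}{2}\sum_{t<T}\mathbb E'p_t^2=\frac{\epsilon(\gamma-1)^2}{2\gamma(2-\epsilon/\gamma)}\,T+o(T).$$
Data processing gives
$$\mathbb P'(X_T\in B)\log\frac1{\mathbb P(X_T\in B)}\le\mathrm{KL}(\mathbb P'\|\mathbb P)+\log2.$$
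Let $T\to\infty$ and then $\epsilon\to0$, and take a diagonal sequence. The upper limit of the normalized exponent is at most $(\gamma-1)^2/(4\gamma)$. For $\gamma>1$, Theorem 1 gives the matching lower limit. For $\gamma=1$, we have $\mathbb P'=\mathbb P$. The two choices of $\nu$ give the last assertion. $\blacksquare$

### 4.5 Comparison with Worst-Case Analysis

Treating the noise itself as the disturbance requires a budget of order $nT+\log(1/\delta)$. Theorem 1 replaces $nT$ by $dT$ plus a logarithmic volume.

The gain is not limited to $d=0$. For an Euler step $f(x)=x+\eta F(x)$, where $F$ is $L$-Lipschitz and $\eta L\le1/2$, the inverse of $f$ is $(1-\eta L)^{-1}$-Lipschitz. Hence $d\le2nL\eta$. Over a fixed physical time $\eta T$, the term $dT$ stays bounded as $\eta\to0$, whereas $nT$ grows like $1/\eta$.

## 5 Probabilistic Reachable Set

We now solve Problem 1. The initial state is deterministic, and dissipation needs to be bounded only on the computed sets.

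**Theorem 3.** Let Assumption 1 hold, and fix $T\ge1$, $\omega\in(0,1]$, $\rho>0$ and $\delta\in(0,1)$. Suppose that:

- For $1\le t\le T$, the Borel set $\overline{\mathcal R}_t$ contains $\mathcal R_t^\omega(\rho)$ and has volume at most $V<\infty$.
- Each $f(\cdot,u,t)$ with $u\in\mathcal U$ has dissipation at most $d\in[0,\infty)$ on $\overline{\mathcal R}_t$.
- $|\det G_t|M^{-n}\ge V_0>0$ for $0\le t<T$. If $\omega=1$, this is required only for $t=0$.

Put $\Sigma=d\min\{T,1/(1-\omega)\}+\log_+(V/V_0)$. If
$$\rho\ge\sqrt{2n}+\frac{\kappa}{\sqrt2}\Big(\sqrt{\log(T/\delta)}+\sqrt{\log(T/\delta)+\Sigma}\Big),\tag{14}$$
then, for every $X_0=x_0\in\mathcal X_0$ and every input sequence in $\mathcal U$,
$$\mathbb P\big(X_t\in\overline{\mathcal R}_t\text{ for all }1\le t\le T\big)\ge1-\delta.$$
In particular, each $\overline{\mathcal R}_t$ is a $\delta$-PRS.

*Proof.* Let $E$ be a bounded event of probability $e^{-\ell}>0$ on which the first exit occurs at time $t$. We claim that
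$$\rho\le\sqrt{2n}+\tfrac{\kappa}{\sqrt2}\big(\sqrt\ell+\sqrt{\ell+\Sigma}\big).\tag{15}$$
With (14), this gives $\mathbb P(E)\le\delta/T$. Summing over $t$ then proves the theorem.

Apply Proposition 2 with horizon $t$ and $J=\{1,\dots,t-2\}$, and put $\alpha_s=\omega^{t-1-s}$. Since $z_t\notin\overline{\mathcal R}_t$ almost surely,
$$\rho^2\le\sum_{s<t}\alpha_sN_s^2.\tag{16}$$
For $t=1$, (8) gives $\rho\le\sqrt n+\sqrt{2\ell}$, which implies (15).

Let $t\ge2$. Put $\tilde b_s=b_s$ for $s\in J$ and $\tilde b_{t-1}=a_{t-1}$. Put $\tilde b_0=N_0^2/2$ in the Gaussian case and $\tilde b_0=0$ otherwise. Then
$$N_s\le\sqrt n\,\mathbf 1_{\{s\notin J\}}+\tfrac{\kappa}{\sqrt2}\Big(\sqrt{a_s}+\sqrt{\tilde b_s}\Big).\tag{17}$$
For $s\ge1$, this follows from (8). For $s=0$ in the Gaussian case, average $N_0=(2\tilde b_0)^{1/2}$ with the bound in (8). For $s=0$ otherwise, use $\kappa\ge2$.

We next show that, for $j=0$, and also for $1\le j<t$ when $\omega<1$,
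$$\sum_{s=j}^{t-1}\tilde b_s\le\ell+\log_+(V/V_0)+(t-j)d.\tag{18}$$
Since $h_{t-1}\le\log V$, summing (7) gives, for $1\le j<t$,
$$\sum_{s=j}^{t-1}\tilde b_s\le\sum_{s=j}^{t-1}a_s-h_j+\log V+(t-j)d.\tag{19}$$
When $\omega<1$, the density of $X_j$ is at most $1/V_0$, so (6) yields (18) for $j\ge1$. For $j=0$, note that $a_0$ is the relative entropy of the $\mathbb Q$-law of $\xi_0$. The form of the noise density therefore gives
$$a_0\ge-h(\xi_0)-n\log M+\tilde b_0\ge-h_1+\log V_0+\tilde b_0.$$
Combining this with (19) at $j=1$ proves (18) at $j=0$.

Multiply (18) by $\alpha_j-\alpha_{j-1}$, where $\alpha_{-1}=0$, and sum over $j$. These coefficients are nonnegative and sum to one. When $\omega=1$, only $j=0$ contributes. We obtain $\sum_s\alpha_s\tilde b_s\le\ell+\Sigma$. Since also $\sum_s\alpha_sa_s\le\ell$, (16), (17) and Minkowski's inequality give (15). $\blacksquare$

**Remark 5.1.** In the Gaussian case with $\omega=1$, (14) is asymptotically sharp. Start (13) at the origin, use $G_0=I$ at the first step, and take $\overline{\mathcal R}_t=\mathcal R_t(\rho)$ with $\rho^2=\gamma\epsilon T/2$. These sets lie in a box of volume $\nu^TT^{\mathcal O(1)}$, so $\Sigma$ is unchanged to leading order. On $\mathcal R_T(\rho)$ we have $q\le\rho+\rho^2/\epsilon^2$, so $\mathbb P'(X_T\notin\mathcal R_T(\rho))\to1$. The proof of Proposition 3 then gives the same exponent for the exit probability.

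To apply Theorem 3, one runs any deterministic method at a trial value of $\rho$ and checks (14). The sets need not be convex. Their volumes enter only logarithmically, so bounding boxes can be used to estimate $V$. We illustrate this with two standard methods.

### 5.1 Gain-Based Reachability

**Proposition 4.** Consider the Gaussian case with $G_t=\sigma I$ and dissipation at most $d\in[0,\infty)$. Fix $x_0$ and the inputs. Suppose every trajectory of (2) from $x_0$ satisfies $\|z_t-x_t\|^2\le\Gamma^2\sum_{s<t}\|v_s\|^2$ for $t\le T$. Then, with probability at least $1-\delta$,
$$\max_{t\le T}\|X_t-x_t\|\le\Gamma\sqrt{8\big(n\log(e\Gamma/\sigma)+dT+\log(T/\delta)\big)}.\tag{20}$$

*Proof.* The case $t=1$ shows that $\Gamma\ge\sigma$. Apply Theorem 3 with $\omega=1$ to this initial state and input sequence, using the balls of radius $\Gamma\rho$ about $x_t$. Their volume is at most $(2\pi e\Gamma^2\rho^2/n)^{n/2}$, so
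$$\Sigma\le dT+n\log(2\Gamma/\sigma)+\rho^2/8.$$
Condition (14) follows from $\rho^2\ge4n+4\log(T/\delta)+2\Sigma$. This holds when $\Gamma\rho$ is the right side of (20). $\blacksquare$

By Cauchy–Schwarz, $\max_{t\le T}\sqrt{\Psi_t}$ is one admissible value of $\Gamma$. For volume-preserving systems, Proposition 4 allows the true energy-to-peak gain to be used instead, at the cost of logarithmic factors.

### 5.2 Storage-Function Reachability

Suppose Borel functions $S_t\ge0$ satisfy $S_0=0$ on $\mathcal X_0$ and
$$S_{t+1}\big(f(z,u,t)+G_tv\big)\le\omega S_t(z)+\|v\|^2$$
for all $z,v$ and $u\in\mathcal U$. By induction, $\{S_t\le\rho^2\}$ contains $\mathcal R_t^\omega(\rho)$. These sublevel sets are therefore $\delta$-PRS whenever the remaining conditions of Theorem 3 hold.

For $\omega<1$, this is a standard Lyapunov inequality for input-to-state stability, and the dissipation term $d/(1-\omega)$ does not grow with the horizon. No expectation of $S_t$ is evaluated, and $S_t$ need not be convex or continuous.

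## 6 Examples

### 6.1 Anharmonic Oscillator

Let $f$ rotate $x\in\mathbb R^2$ through the angle $\|x\|^2/(1+\|x\|^2)$, and take Gaussian noise with $G_t=\sigma I$. The map preserves area, and $f^k$ is $(1+k/2)$-Lipschitz. Thus $\Gamma=\sigma T^{3/2}$ is admissible. The proof of Proposition 4 shows that $\mathcal R_T(\rho)$, from a single initial state, is a $\delta$-PRS with $\rho^2\le C\log(eT/\delta)$. Its area is at most $C\sigma^2T^3\log(eT/\delta)$.

In contrast, (3) with global Lipschitz constants grows exponentially in every sequence of weighted Euclidean norms. Normalize the weight matrices to have determinant one, which does not change the resulting ellipse. The Jacobians $A_1,A_2$ at $(1,0)$ and $(0,1)$ satisfy
$$A_1^{-1}A_2=\begin{pmatrix}1&-1/2\\-1/2&5/4\end{pmatrix},$$
whose spectral radius exceeds $1.64$. A $2\times2$ matrix of determinant one has the same spectral norm as its inverse, so $L_t^2\ge1.64$ at every step. The resulting ellipse has area at least $c\sigma^2\,1.64^{T-1}$.

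### 6.2 Fixed-Wing UAV

In the kinematic model of [4, Section 6.3] with open-loop inputs, each step shifts the position by a Lipschitz function of the heading and shifts the heading by a prescribed amount. This is a volume-preserving bijection, and the Lipschitz constants of its transition maps grow at most linearly. For a fixed initial state and input sequence, the reachable volume is polynomial in $T$ and $\rho$.

Theorem 3 therefore applies with $\rho^2=\mathcal O(\log(eT/\delta))$, with a constant depending on the model parameters. The expected energy of the noise itself is $4T$. If a feedback controller is added, $d$ must be computed for the closed loop.

## 7 Conclusions

For nondegenerate additive noise with independent sub-Gaussian entries of bounded density, probabilistic reachability reduces to deterministic reachability under an energy constraint. The budget depends on the dynamics only through dissipation and the logarithm of a volume. For Gaussian noise, both contributions are necessary in the worst case, with the leading constants found here. Dissipation also determines the worst-case gap between linear and nonlinear incrementally stable systems.

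These optimality statements concern classes of systems, and an individual system may admit a smaller PRS. State-dependent noise and the sharp dependence on the overshoot $K$ are not treated here.

## Appendix A: Proof of Lemmas

We use two standard inequalities for probability measures:
$$\mathbb E_P\psi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\psi,\qquad\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le\mathrm{KL}(P\|Q).\tag{21}$$

### A.1 Proof of Lemma 4.1

(1) For $\alpha\in(0,1)$, sub-Gaussianity gives $\int e^{\alpha\|w\|^2/2}\,d\mu\le(1-\alpha)^{-n/2}$. By (21), $\mathbb E\|\xi\|^2\le2a/\alpha+n/(1-\alpha)$. Minimizing over $\alpha$ proves the claim.

(2) The map $(y,w)\mapsto(y+Gw,w)$ is a bijection that preserves $dy\otimes\mu$. The laws of $(Y,\xi)$ and $(Y',\xi)$ therefore have the same relative entropy with respect to this measure. By the chain rule, $a-h(Y)=b-h(Y')$. Since $b\ge0$ and $h(Y')$ is bounded above, both are finite.

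(3) We may assume that $S$ is bounded. Let $m$ be Lebesgue measure on $S$, so that its image $F_\#m$ has a density at most $e^d$. Data processing gives
$$-h(X)=\mathrm{KL}(\mathrm{law}\,X\,\|\,m)\ge\mathrm{KL}(\mathrm{law}\,F(X)\,\|\,F_\#m)\ge-h(F(X))-d.\qquad\blacksquare$$

### A.2 Proof of Lemma 4.2

*Step 1: Reduction to scalar noise.* Let $g_i$ be the columns of $G$, and put $Y^i=Y+\sum_{j\le i}g_j\xi^j$. Each $Y^i$ has a density, since the law of $(Y,\xi)$ is absolutely continuous with respect to $dy\otimes\mu$. Using the $i$-th factor of $\mu$ as reference, define
$$a^i=\mathsf D(\xi^i\mid Y^{i-1})\le\mathsf D(\xi^i\mid Y,\xi^1,\dots,\xi^{i-1}),$$
$$b^i=\mathsf D(\xi^i\mid Y^i)\le\mathsf D(\xi^i\mid Y',\xi^{i+1},\dots,\xi^n).$$
The chain rule gives $\sum_ia^i\le a$ and $\sum_ib^i\le b$. If (5) holds for each scalar step, we concatenate the couplings as in Proposition 2 and apply Minkowski's inequality. We may therefore assume that $\xi$ is scalar, $Y$ has a density, $Y'=Y+g\xi$, and $a,b<\infty$.

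*Step 2: Averaging the velocity.* Let $(\zeta_\theta)_{0\le\theta\le1}$ be a random absolutely continuous path from $0$ to $\xi$, with $\mathbb E\int_0^1|\dot\zeta_\theta|\,d\theta<\infty$. Define
$$Y_\theta=Y+g\zeta_\theta,\qquad\beta_\theta(y)=\mathbb E[\dot\zeta_\theta\mid Y_\theta=y],\qquad\mathcal A=\int_0^1\mathbb E\,\beta_\theta(Y_\theta)^2\,d\theta.$$
Differentiating test functions along $Y_\theta$ shows that its laws form a weakly continuous solution of the continuity equation with velocity $g\beta_\theta$.

The superposition principle [20, Theorem 8.2.1] states that such a solution, if its velocity is square-integrable, consists of the marginals of a random integral curve. Thus, if $\mathcal A<\infty$, there is a process $Z_\theta$ with the same marginals as $Y_\theta$ and with $\dot Z_\theta=g\beta_\theta(Z_\theta)$. Take $Z=Z_0$ and $v=\int_0^1\beta_\theta(Z_\theta)\,d\theta$. Then $Z+gv=Z_1$ and $\mathbb Ev^2\le\mathcal A$. It remains to bound $\mathcal A$ for a suitable path.

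*Step 3: Gaussian noise.* Take $\zeta_\theta=\theta\xi+\sqrt{\theta(1-\theta)}\,W$, where $W$ is an independent standard normal. Then
$$\dot\zeta_\theta=\frac12\left(\frac{\xi-\zeta_\theta}{1-\theta}+\frac{\zeta_\theta}\theta\right).\tag{22}$$
Föllmer's formula [15,16], equivalently the integrated de Bruijn identity, states that for every bounded $\xi$,
$$\int_0^1\mathbb E\left[\left(\mathbb E\Big[\frac{\xi-\zeta_\theta}{1-\theta}\,\Big|\,\zeta_\theta\Big]\right)^2\right]d\theta=2\,\mathrm{KL}\big(\mathrm{law}\,\xi\,\|\,N(0,1)\big).$$
Apply it conditionally on $Y$. Since $Y_\theta$ is a function of $(Y,\zeta_\theta)$, Jensen's inequality shows that the first quotient in (22), conditioned on $Y_\theta$, has integrated second moment at most $2a$.

The reversed path $\xi-\zeta_{1-\theta}$ has the same form as $\zeta_\theta$, with $-W$ in place of $W$. Also $Y_\theta=Y'-g(\xi-\zeta_\theta)$. Applying the formula conditionally on $Y'$ therefore gives the bound $2b$ for the second quotient. Hence $\sqrt{\mathcal A}\le\frac12(\sqrt{2a}+\sqrt{2b})$, which is (5) with $\kappa=1$.

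*Step 4: A Fourier estimate.* For general noise we use the classical bound
$$1-|\hat\mu(\alpha)|^2\ge cM^{-2}\min\{\alpha^2,1\}\tag{23}$$
on the characteristic function. To verify it for $\alpha\ne0$, let $U$ be the difference of two independent samples from $\mu$. Its density is at most $M$, and $\mathbb P(|U|\le2)\ge1/2$. Put $\vartheta=\min\{|\alpha|,1\}/(24M)\le1/3$.

The points $x\in[-2,2]$ with $\mathrm{dist}(\alpha x,2\pi\mathbb Z)<\vartheta$ lie in at most $2|\alpha|/\pi+2$ intervals of length $2\vartheta/|\alpha|$. The total probability of these intervals is at most $1/4$. Thus $1-|\hat\mu(\alpha)|^2=\mathbb E(1-\cos\alpha U)\ge\frac14(1-\cos\vartheta)$, which proves (23).

*Step 5: Approximate independence.* Take $\zeta_\theta=\theta\xi$ and put $\varepsilon=M^2(a+b)$, so that $a+b\le64\varepsilon$. Let $q_\theta(y,w)=q_0(y-\theta gw,w)$ be the density of $(Y_\theta,\xi)$ with respect to $dy\otimes\mu$, and let $p_\theta$ be the density of $Y_\theta$. Define $\varphi=\sqrt{p_0}$ and $\varphi_\theta(y,w)=\varphi(y-\theta gw)$. In this step, norms are those of $L^2(dy\otimes\mu)$.

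Translation invariance gives $\mathrm{KL}(q_\theta\|\varphi_\theta^2)=a$. By (21),
$$\|\sqrt{q_\theta}-\varphi_\theta\|^2\le a,\qquad\|\sqrt{q_1}-\sqrt{p_1}\|^2\le b.$$
So the squared distance from $\varphi_1$ to the functions of $y$ alone is at most $2(a+b)$. The nearest such function is its $\mu$-average. With $\hat\varphi$ the unitary Fourier transform, Plancherel's theorem gives
$$\int|\hat\varphi(k)|^2\big(1-|\hat\mu(\langle k,g\rangle)|^2\big)\,dk\le2(a+b).$$
Combining this with (23) and $|e^{i\theta w\alpha}-1|^2\le(4+w^2)\min\{\alpha^2,1\}$, we obtain, for every $w$,
$$\int\big(\varphi_\theta(y,w)-\varphi(y)\big)^2dy\le C\varepsilon(1+w^2).\tag{24}$$
It follows that $\|\sqrt{q_\theta}-\varphi\|^2\le C\varepsilon$. The reverse triangle inequality in $L^2(\mu)$, followed by the triangle inequality, then gives
$$\|\sqrt{p_\theta}-\varphi\|^2\le C\varepsilon,\qquad\|\sqrt{q_\theta}-\sqrt{p_\theta}\|^2\le C\varepsilon.\tag{25}$$

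*Step 6: Bounding the velocity.* Fix $\theta$. Where $p_\theta(y)>0$, put $r=q_\theta/p_\theta$ and $H(y)=\int(\sqrt r-1)^2\,d\mu\in[0,2]$. Elsewhere put $H=0$. By (25), $\int Hp_\theta\,dy\le C\varepsilon$. Since $\mu$ is centered with variance at most one, Cauchy–Schwarz gives
$$\beta_\theta(y)^2=\Big(\int w\,(r-1)\,d\mu\Big)^2\le2H(y)\big(\mathbb E[\xi^2\mid Y_\theta=y]+1\big).$$
It therefore suffices to show that $\mathbb E[H(Y_\theta)\xi^2]\le C\varepsilon$.

Apply the first inequality of (21) to $q_\theta$ and $\varphi_\theta^2$. Using $\log x\le x-1$ and $e^{Hw^2/8}-1\le\frac12He^{w^2/4}$, we get
$$\tfrac18\,\mathbb E[H(Y_\theta)\xi^2]\le a+\tfrac12\iint H(y)\,e^{w^2/4}\,\varphi_\theta(y,w)^2\,dy\,d\mu(w).$$
Now $\varphi_\theta^2\le3p_\theta+3(\varphi-\sqrt{p_\theta})^2+3(\varphi_\theta-\varphi)^2$. By (24) and (25), $\int H\varphi_\theta^2\,dy\le C\varepsilon(1+w^2)$. Sub-Gaussianity gives $\int(1+w^2)e^{w^2/4}\,d\mu\le C$.

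Hence $\mathcal A\le CM^2(a+b)$. This proves (5) with $\kappa=C_0M$ for a sufficiently large universal constant $C_0$. $\blacksquare$

### A.3 Proof of Lemma 4.3

We adapt the use of the sharp Young inequality for sums of independent variables in [22]. That inequality [21] states that, when $1/p+1/q=1+1/r$,
$$\|\psi*\chi\|_r\le(A_pA_q/A_r)^n\,\|\psi\|_p\|\chi\|_q.$$
Here $A_p^2=p^{1/p}/p'^{1/p'}$, $p'$ is the conjugate exponent, and $A_1=A_\infty=1$.

The case $i=1$ is immediate. For $i\ge2$, define $1/p_k=1-k/i$ for $1\le k\le i$, and put $q=p_1$. The density of each $\sigma\xi_s$ has $L^q$ norm at most $(M/\sigma)^{n/i}$. The same holds for the density of $X_{j-i+1}$, which is a mixture of translates of such a density.

Pushing a density forward by $f_s$ has operator norm at most $1$ on $L^1$ and at most $e^d$ on $L^\infty$. By interpolation, its norm on every $L^p$ is at most $e^d$. Over the remaining $i-1$ steps, apply this bound and Young's inequality to pass from $L^{p_k}$ to $L^{p_{k+1}}$. The constants telescope, so the density of $X_j$ is at most $e^{id}A_q^{in}(M/\sigma)^n$. Finally,
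$$A_q^{2i}=\frac1i\Big(\frac i{i-1}\Big)^{i-1}\le\frac ei.\qquad\blacksquare$$
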